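# How Many Balls Cover a Ball? The Growth of Dominating Sets in Class Cover Catch Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A class cover catch digraph models a class by balls centered at its own training observations. We ask how many balls are needed when the class is a smooth region surrounded by the other class, and in particular when it is itself a ball. For $n$ observations from a region in $\mathbb R^d$ with analytic boundary, we prove that the domination number has exact order $n^{1-2m/(dm+1)}$, where $m$ is the codimension of the medial axis of the region. A disc therefore requires on the order of $n^{1/5}$ discs. The greedy dominating set has the same order, with no logarithmic loss. Centering the balls at observations costs a constant factor when $m=1$, and a power of $n$ otherwise. We also determine the order of the smallest cover when any given number of observations may be left uncovered.

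**Keywords:** Class cover; Domination number; Medial axis; Prototype selection; Random digraph.

## 1. Introduction

Let $\mathcal X_0$ and $\mathcal X_1$ be training samples from two classes in $\mathbb R^d$. The classifier of Priebe, Marchette, DeVinney and Socolinsky (2003) grows a ball about each observation until it meets the other class. It then keeps a small subfamily of these balls which still covers the sample. This subfamily is a dominating set of the *class cover catch digraph* (*cccd*), and its size is the complexity of the model.

Those authors report roughly logarithmic growth of complexity in a face detection experiment. They also observe that a class supported on two discs is much cheaper to cover than its background. The latter example raises a question. A class which is a ball can be covered by one ball, but the center of that ball is never an observation. What does this defect cost? More generally, which feature of the shape of a class determines how fast its cover grows?

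The existing limit theory concerns overlapping classes, for which growth is linear. Priebe, DeVinney and Marchette (2001) found the distribution of the domination number for uniform data on an interval. Laws of large numbers were proved on the line by DeVinney and Wierman (2002) and Wierman and Xiang (2008), and in higher dimensions by Ceyhan, Wierman and Xiang (2021). At the other extreme, bounded classes at positive distance have bounded domination numbers. Neither case gives a rate for classes which touch without overlapping. For the greedy algorithm used in practice, the general guarantee is a factor $O(\log n)$ (Chvátal 1979; Cannon and Cowen 2004; Manukyan and Ceyhan 2016).

We determine the rate for every region with analytic boundary. Exactly $d$ exponents occur in dimension $d$, and the medial axis selects among them. The largest, $(d-1)/(d+1)$, is familiar from random convex hulls (Rényi and Sulanke 1963; Bárány and Larman 1988). The others reflect a shortage of well-placed centers, and to our knowledge they are new. The smallest, $(d-1)^2/(d^2+1)$, belongs to the ball.

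Our upper bound borrows from convex approximation. Lemma 1 is a second-order net argument in the manner of Dudley (1974). The cells in Lemma 2 are analogues of the Macbeath regions used by Bárány and Larman. Lemma 3 adapts an idea of Arya, Arya, da Fonseca and Mount (2022), who show that small Macbeath regions are few because their polar counterparts are large.

### 1.1 Notation

Throughout, $d\ge2$, and $B(x,r)$ is the open Euclidean ball. We write $\operatorname{vol}$ for Lebesgue measure, $\operatorname{area}$ for surface measure, and $\|Y\|_p$ for the $L^p$ norm of a random variable. The positive constants $c,C$ may change from line to line. They depend only on the two distributions and on the constant $\kappa$ below. The relation $a\asymp b$ means $cb\le a\le Cb$.

A nonnegative random variable $Y$ has *exact order* $N$ if
$$EY\le CN\qquad\text{and}\qquad P[Y<\varepsilon N]\le C\varepsilon\quad\text{for all }\varepsilon>0 .$$
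In that case $EY\asymp N$, and both $Y/N$ and $N/Y$ are bounded in probability.

## 2. Class Covers and the Medial Axis

### 2.1 Dominating Sets

Let $K$ be a nonempty bounded open set, not necessarily connected, which lies on one side of its boundary $\Gamma$. We assume that $\Gamma$ is a real-analytic hypersurface.

The target sample $\mathcal X_0$ consists of $n\ge2$ i.i.d. points. Their density vanishes off $K$ and is bounded away from zero and infinity on $K$. The sample $\mathcal X_1$ is independent of $\mathcal X_0$ and consists of $n_1$ i.i.d. points with distribution $F_1$. We assume that $F_1(K)=0$, and that $F_1\ge c\operatorname{vol}$ on a *collar* $\{x:0<\operatorname{dist}(x,K)<c\}$.

Priebe et al. (2003) use two robustness parameters, integers $0\le\alpha<n$ and $0\le\beta<n_1$. Call a ball *admissible* if it contains at most $\beta$ points of $\mathcal X_1$. For $x\in\mathcal X_0$, let $B(x,r(x))$ be the largest admissible ball centered at $x$. In the *cccd*, $x$ dominates the points of $\mathcal X_0$ in this ball. We study three quantities:

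- $\gamma_\alpha$, the least size of a set of vertices leaving at most $\alpha$ vertices undominated;
- $\hat\gamma_\alpha$, the size of the greedy set, built by repeatedly adding a vertex which dominates the most undominated vertices, until at most $\alpha$ remain (ties are broken arbitrarily);
- $\gamma^\circ_\alpha$, the least number of admissible balls *with arbitrary centers* leaving at most $\alpha$ points of $\mathcal X_0$ uncovered.

Thus $1\le\gamma^\circ_\alpha\le\gamma_\alpha\le\hat\gamma_\alpha$, and $\gamma_0$ is the domination number. The definitions also make sense for real $\alpha$.

We assume $n_1\ge\kappa(\beta+1)n$ for a fixed $\kappa>0$. This includes comparable sample sizes with any fixed $\beta$. Markov's inequality applied to $\exp(-|H\cap\mathcal X_1|/(\beta+1))$ gives, for measurable subsets $H$ of the collar,
$$P\big[\,|H\cap\mathcal X_1|\le\beta\,\big]\le3\exp(-cn\operatorname{vol}H).\tag{1}$$

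### 2.2 The Medial Axis

The *depth* of $x$ is $\rho(x)=\operatorname{dist}(x,K^c)$. The inscribed ball $B(x,\rho(x))$ is almost surely admissible. For $w\in\Gamma$, let $\nu(w)$ be the inner unit normal. Let $R(w)$ be the largest $r$ with $B(w+r\nu(w),r)\subset K$, and put $\mu(w)=w+R(w)\nu(w)$.

The *medial axis* $M=\mu(\Gamma)$ is the set of centers of the maximal balls in $K$. It is compact and subanalytic, as is the graph of $\rho$ over it. Set
$$k=\dim M,\qquad m=d-k\in\{1,\dots,d\},\qquad r_0=\min R>0,\qquad r_1=\operatorname{diam}K .$$
We use three known facts.

**(F1)** The function $R$, and hence $\mu$, is Lipschitz (Itoh and Tanaka 2001; Li and Nirenberg 2005, Theorem A).

**(F2)** A bounded subanalytic set of dimension $k$ is the union of the images of finitely many $C^2$ maps on $(0,1)^k$ with bounded derivatives up to order two. This is the Yomdin–Gromov theorem in the form of Pila and Wilkie (2006); see Bhardwaj and van den Dries (2022, Theorem 4.1). In particular,
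$$\operatorname{vol}\{z\in K:\operatorname{dist}(z,M)\le\delta\}\le C\delta^m\qquad(\delta>0).\tag{2}$$

**(F3)** Some nonempty relatively open subset of $M$ is a $k$-dimensional $C^3$ submanifold on which $\rho$ is $C^3$. This follows from smooth cell decomposition (van den Dries 1998, Chapter 7).

Every point of $K$ has the form
$$z(w,s)=(1-s)\mu(w)+sw,\qquad 0\le s<1,$$
where $w$ is a nearest boundary point. Its depth is $(1-s)R(w)$. Define
$$q_z(x)=\rho(z)^2-|x-z|^2=\min_{y\notin K}\big(|y-z|^2-|x-z|^2\big).$$
This is positive exactly when $x\in B(z,\rho(z))$, and it is concave in $z$. Since $w$ is a nearest boundary point to every $z(w,s)$,
$$q_{z(w,s)}(x)=(1-s)\,q_{\mu(w)}(x)-s|x-w|^2.\tag{3}$$
We also have
$$q_z(x)\le2\rho(z)\rho(x)\quad(x,z\in\mathbb R^d),\qquad\max_{a\in M}q_a(x)\ge r_0\rho(x)\quad(x\in K).\tag{4}$$
The first bound follows from $\rho(z)-|x-z|\le\rho(x)$. For the second, if $w\in\Gamma$ is nearest to $x$, then $q_{\mu(w)}(x)=\rho(x)(2R(w)-\rho(x))$.

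**Lemma 1** *For $0<t\le1$ there is a set $A_t\subset M$ with $|A_t|\le Ct^{-k/2}$ such that every $x$ of depth at least $t$ satisfies $q_a(x)\ge r_0t/2$ for some $a\in A_t$.*

*Proof:* Apply (F2) to the graph of $\rho$ over $M$. Let $A_t$ consist of the points of $M$ corresponding to a $c\sqrt t$-net of each parameter cube. As a function of the parameter, $q_a(x)$ has second derivatives bounded uniformly in $x\in K$. Its maximum over $M$ is at least $r_0t$ by (4). This maximum is attained in one of the open cubes, so the gradient vanishes there. At a nearest net point the value is therefore at least $r_0t/2$, provided $c$ is small. ∎

## 3. Complexity

**Theorem 1** *The domination number $\gamma_0$ and its greedy approximation $\hat\gamma_0$ both have exact order*
$$n^{1-2m/(dm+1)}.$$
*With arbitrary centers, $\gamma_0^\circ$ has exact order $n^{k/(k+2)}$. The two orders agree if and only if $m=1$.*

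For a ball, the exponent can be guessed as follows. A center displaced by $\delta$ covers, to depth $h$, a boundary patch of area $(h/\delta)^{(d-1)/2}$. There are about $n\delta^d$ centers this good, and about $nh$ observations have depth less than $h$. Equating $(\delta/h)^{(d-1)/2}$, $n\delta^d$ and $nh$ gives $n^{(d-1)^2/(d^2+1)}$.

To include the parameter $\alpha$, put
$$N(h)=h^{-k/2}+\big(n^{m-1}h^{m(d-1)}\big)^{-1/(m+1)},\qquad h_n=n^{-2m/(dm+1)},\qquad h_n^\circ=n^{-2/(k+2)} .$$
For $m=1$ the two terms of $N(h)$ are equal. For $m\ge2$ the second is the larger exactly when $h<n^{-2/(d+m)}$. At $h=h_n$ the second term equals $nh_n$ and is at least the first. Finally $h_n\ge h_n^\circ$, with equality only for $m=1$, because $dm+1-m(k+2)=(m-1)^2$.

**Theorem 2** *The following hold uniformly in $0\le\alpha<n$, with $h=\max(\alpha/n,h_n)$.*

*(a) $\gamma_\alpha$ has exact order $N(h)$.*

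*(b) $E\hat\gamma_\alpha\le CN(h)$ if $k\ge1$, and $E\hat\gamma_\alpha\le C(N(h)+\log n)$ if $k=0$.*

*(c) $\gamma^\circ_\alpha$ has exact order $\max(\alpha/n,h_n^\circ)^{-k/2}$.*

Theorem 1 is the case $\alpha=0$. We prove the upper bounds in Sections 3.1 and 3.2, and the lower bounds in Sections 3.3 and 3.4.

### 3.1 Moving a Center

We first measure how far a center can move without much loss of coverage. The medial axis may be singular, so we rely on convexity.

Let $\psi(x)=\sup_zq_z(x)$ and $\Delta(x,z)=\psi(x)-q_z(x)\ge0$. By (4), and since $q_x(x)\ge0$, we have $r_0\rho\le\psi\le r_1\rho$ everywhere. The function $\psi(x)+|x|^2$ is a supremum of affine functions. Hence $\Delta$ is continuous, and $\Delta(\cdot,z)$ is convex and tends to infinity. It vanishes at any point of $K^c$ nearest to $z$. Expanding squares gives
$$\Delta(x',z)+\Delta(x,z')-\Delta(x,z)-\Delta(x',z')=2\langle x'-x,z'-z\rangle.\tag{5}$$

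Fix $\epsilon_0=r_0/(8+16r_1)<1/4$. For $0<t\le1$ define
$$\Omega_t(z)=\{x:\Delta(x,z)\le t\},\qquad v_t(z)=t^d/\operatorname{vol}\Omega_t(z),$$
and the *cell*
$$Z_t(z)=\{z+\xi:\ 2|\langle x-x',\xi\rangle|\le\epsilon_0t\ \text{ for all }x,x'\in\Omega_t(z)\}.$$
The set $\Omega_t(z)$ is a convex body with boundary $\{\Delta(\cdot,z)=t\}$, so $v_t$ is continuous by dominated convergence.

By John's theorem, there are a point $x_z$ and a centered ellipsoid $\mathcal E$ with
$$x_z+\mathcal E\subset\Omega_t(z)\subset x_z+d\mathcal E .$$
The polar ellipsoid then satisfies $\operatorname{vol}(t\mathcal E^*)\asymp v_t(z)$.

**Lemma 2** *The cells $Z_t(z)$ increase with $t$, and $\operatorname{vol}Z_t(z)\ge cv_t(z)$. If $z'\in Z_t(z)$, then $v_t(z')\le2^dv_t(z)$ and*
$$\Delta(x,z')\le\Delta(x,z)+2\epsilon_0\max\{t,\Delta(x,z)\}\quad\text{for all }x.\tag{6}$$

*Proof:* Let $w$ be a zero of $\Delta(\cdot,z)$. By convexity, $\Omega_{t'}(z)-w\subset(t'/t)(\Omega_t(z)-w)$ for $t'\ge t$. This gives monotonicity. It also shows that $\xi=z'-z$ satisfies
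$$2|\langle x-w,\xi\rangle|\le\epsilon_0\max\{t,\Delta(x,z)\}\quad\text{for all }x.$$
Let $w'$ be a zero of $\Delta(\cdot,z')$. By (5),
$$\Delta(x,z')=\Delta(x,z)-\Delta(w',z)+2\langle w'-w,\xi\rangle-2\langle x-w,\xi\rangle.$$
The two middle terms sum to at most $\epsilon_0t$, and (6) follows.

By (6), $\Omega_t(z')$ contains $\Omega_{t/2}(z)$, which contains $w+\frac12(\Omega_t(z)-w)$. Thus $v_t(z')\le2^dv_t(z)$. Finally, $Z_t(z)\supset z+(\epsilon_0t/4d)\mathcal E^*$, which gives the volume bound. ∎

We next locate $\Omega_t(z)$ for $z=z(w,s)$ with $s>0$ and $\rho(z)\ge r_0/16$. By (3),
$$\Delta(x,z)\ge s\psi(x)+s|x-w|^2 .$$
For $x\notin K$ we also have $\Delta(x,z)=|x-z|^2-\rho(z)^2\ge\rho(z)\operatorname{dist}(x,\Gamma)$. So $\Omega_t(z)$ lies within distance $\sqrt{t/s}$ of $w$, and inside the layer
$$L(t,s)=\{x\in K:\rho(x)\le t/(r_0s)\}\cup\{x\notin K:\operatorname{dist}(x,\Gamma)\le16t/r_0\}.$$
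This layer has volume at most $Ct/s$. For $s=1/2$ the two inclusions give $\operatorname{vol}\Omega_t(z)\le Ct^{(d+1)/2}$. That is, for a constant $c_0>0$,
$$v_t(z(w,1/2))\ge c_0t^{(d-1)/2}.\tag{7}$$

**Lemma 3** *For $V>0$, the set $\mathcal P(t,V)=\{z:\rho(z)\ge r_0/16,\ v_t(z)\le V\}$ has volume at most $C(V^2t^{1-d})^{m/(m+1)}$.*

*Proof:* Let $\mathcal P'$ be the part of $\mathcal P(t,V)$ at distance more than $\delta$ from $M$. If $z=z(w,s)\in\mathcal P'$, then $s\ge\delta/r_1$, so $\Omega_t(z)\subset L(t,\delta/r_1)$.

Take the John ellipsoid of $\Omega_t(z)$ and a point $x\in x_z+\mathcal E/2$. Suppose $\Delta(x,z')\le t$. Applying (5) to all $x'\in x+\mathcal E/2\subset\Omega_t(z)$ gives $z'-z\in2t\mathcal E^*$. Hence, for a suitable constant $C'$, the point $x$ belongs to
$$L'=\big\{x\in L(t,\delta/r_1):\ \operatorname{vol}\{z':\Delta(x,z')\le t\}\le C'V\big\}.$$
The set $x_z+\mathcal E/2$ has volume at least $ct^d/V$. Computing the measure of $\{(x,z)\in L'\times\mathcal P':\Delta(x,z)\le t\}$ in both orders, we obtain
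$$(ct^d/V)\operatorname{vol}\mathcal P'\le C(t/\delta)V .$$
With (2), this gives $\operatorname{vol}\mathcal P(t,V)\le C(V^2t^{1-d}/\delta+\delta^m)$. Choose $\delta^{m+1}=V^2t^{1-d}$. ∎

### 3.2 Upper Bounds

**Proposition 1** *For $0<h\le1$ there is a set $S_h\subset\mathcal X_0$, leaving $U_h$ vertices undominated, such that*
$$\big\||S_h|\big\|_2\le CN(h),\qquad\|U_h\|_p\le C_p\,nh\quad(p=1,2,\dots).$$
*Moreover, $U_h=0$ for $h<h_n$.*

*Proof:* Let $\bar t=\min(1,r_0/4)$, and first suppose $h_n\le h\le\bar t$. For those $j\ge0$ with $t_j=2^jh\le\bar t$, put
$$V_j=c_02^{j/4}/n,\qquad\mathcal P_j=\mathcal P(t_j,2^dV_j).$$
Since $nh^{(d-1)/2}\ge1$, we have $V_j\le c_0t_j^{(d-1)/2}$. Let $S_h$ consist of:

1. all observations in $\bigcup_j\mathcal P_j$;
2. for each $a\in\bigcup_jA_{t_j}$, one observation from the first of the nested cells $Z_{t_0}(a)\subset Z_{t_1}(a)\subset\cdots$ which contains any;
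3. one observation from each occupied cube of a fixed grid whose cubes have diameter less than $\bar t/2$.

Lemma 3 gives $n\operatorname{vol}\mathcal P_j\le C2^{-j/4}N(h)$, so the size of the first group is binomial with mean at most $CN(h)$. The second group has at most $Ch^{-k/2}$ members; for $k=0$ this holds because $M$ is finite. The third has bounded size and dominates every observation of depth at least $\bar t$. This proves the bound on $|S_h|$.

Now let $t=t_j$ and $t\le\rho(x)\le2t$. We claim that there is a nonrandom set $Z\subset K$, of volume at least $cV_j$, such that the balls of $S_h$ cover $x$ whenever $Z$ contains an observation.

Let $w\in\Gamma$ be nearest to $x$, and put $z_0=z(w,1/2)$. Then $q_{z_0}(x)=\rho(x)(R(w)-\rho(x))\ge r_0t/2$. Choose $a\in A_t$ as in Lemma 1. By concavity, every $z$ on the segment $[z_0,a]$ has $q_z(x)\ge r_0t/2$, and therefore $\Delta(x,z)\le\psi(x)\le2r_1t$. By (6) and then (4), every $z'\in Z_t(z)$ satisfies
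$$q_{z'}(x)\ge r_0t/4,\qquad\rho(z')\ge r_0/16 .$$
In particular, the inscribed ball at $z'$ covers $x$. If $v_t(a)\ge V_j$, take $Z=Z_t(a)$ and use the second group. Otherwise, by (7) and continuity, some $z\in[z_0,a]$ has $v_t(z)=V_j$. Then $Z=Z_t(z)$ lies in $\mathcal P_j$ by Lemma 2, and we use the first group. The claim follows.

Let $Y_j$ count the observations with depth in $[t_j,2t_j]$, and let $Y_j'$ count the undominated ones among them. Conditioning on one observation and applying the claim to the other $n-1$ gives
$$EY_j'\le Cnt_j\exp(-c2^{j/4}).$$
Since $nt_j\ge1$, we have $\|Y_j\|_p\le C_pnt_j$. By the Cauchy–Schwarz inequality,
$$E(Y_j')^p\le(EY_j')^{1/2}(EY_j^{2p-1})^{1/2}\le C_p(nt_j)^p\exp(-c2^{j/4}).$$
Thus $\sum_j\|Y_j'\|_p\le C_pnh$. The number of observations of depth less than $h$ obeys the same bound. This proves the assertion about $U_h$.

If $h\ge h_n$ and $h>\bar t$, take $S_h=\emptyset$. If $h<h_n$, add to $S_{h_n}$ all vertices which it leaves undominated, and use $nh_n\le N(h_n)\le N(h)$. ∎

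*Proof of the upper bounds in Theorem 2:* If $\alpha<nh_n$, then $\gamma_\alpha\le|S_{h_n/2}|$, which suffices. Otherwise $\alpha=nh$, and we use the first of $S_h,S_{h/2},S_{h/4},\dots$ which leaves at most $\alpha$ vertices undominated. Note that $N(h/2)\le2^dN(h)$. Markov's inequality with $p=2d+2$ gives
$$E\gamma_\alpha\le E|S_h|+\sum_{i\ge1}\big\||S_{2^{-i}h}|\big\|_2\,P[U_{2^{1-i}h}>nh]^{1/2}\le CN(h)\sum_{i\ge0}2^{-i}.$$
This proves the upper bound in (a), for real as well as integer $\alpha$.

For (c) and $h\ge h_n^\circ$, replace $S_h$ by the inscribed balls centered in $A_h$. These miss only observations of depth less than $h$. Since $nh_n^\circ=(h_n^\circ)^{-k/2}$, the same argument applies with $h^{-k/2}$ and $h_n^\circ$ in place of $N(h)$ and $h_n$.

For (b), we apply the usual greedy estimate one scale at a time. Let $u_j=2^jnh<n$. While the number of undominated vertices lies in $(u_j,2u_j]$, some member of an optimal set for $\gamma_{u_j/2}$ dominates at least $u_j/(2\gamma_{u_j/2})$ of them. So at most $2\gamma_{u_j/2}$ greedy steps begin in this range.

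Once at most $nh$ vertices remain, the algorithm has stopped if $nh=\alpha$. Otherwise it takes at most $nh_n\le N(h)$ further steps. Hence
$$E\hat\gamma_\alpha\le N(h)+C\sum_{j\ge0:\ 2^jh<1}N(2^{j-1}h).$$
Both terms of $N$ sum geometrically if $k\ge1$. If $k=0$, the first term contributes $O(\log n)$. ∎

### 3.3 A Regular Part of the Boundary

For the lower bounds it suffices to examine one part of $\Gamma$. For $0\le s\le1$, define a pseudometric $\sigma_s$ on $\Gamma$ and a function $\omega$ by
$$\sigma_s(w,y)^2=|\mu(w)-\mu(y)|^2+s|w-y|^2,\qquad\omega(s,t)=t^{k/2}\min(1,t/s)^{(m-1)/2},$$
with $\omega(0,t)=t^{k/2}$. The function $\omega$ is nonincreasing in $s$ and nondecreasing in $t$. It satisfies $\omega(s,bt)\le b^{(d-1)/2}\omega(s,t)$ for $b\ge1$.

**Lemma 4** *There are $a_0\in M$ and $\eta>0$ such that, with $W_i=\{w\in\Gamma:|\mu(w)-a_0|\le i\eta\}$, the following hold uniformly in $s\in[0,1]$.*

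*(a) $\Delta(y,z(w,s))\asymp\sigma_s(w,y)^2$ for $w,y\in W_3$.*

*(b) $\operatorname{area}\{y\in\Gamma:\sigma_s(w,y)^2\le t\}\asymp\omega(s,t)$ for $w\in W_2$ and $0<t\le\eta^2$.*

*Proof:* Let $M'$ be the submanifold in (F3), and let $\nabla\rho$ be the gradient along $M'$. Then $|\nabla\rho|\le1$. Equality cannot hold throughout $M'$. If it did, a gradient curve would contain distinct points $a,a'$ with $\rho(a')-\rho(a)\ge|a'-a|$, and $B(a,\rho(a))$ would not be maximal. Shrink $M'$ so that $|\nabla\rho|<1$ on it.

For $y\in\Gamma$, the function $f_y(a)=|y-a|^2-\rho(a)^2$ is nonnegative on $M$. By maximality, it vanishes only at $a=\mu(y)$. So if $a=\mu(y)\in M'$, then
$$|y-a|=\rho(a),\qquad\Pi_a(y-a)=-\rho(a)\nabla\rho(a),\tag{8}$$
where $\Pi_a$ is the projection onto $T_aM'$.

The solutions $(a,y)\in M'\times\mathbb R^d$ of (8) form a $C^2$ bundle $\Sigma$ of $(m-1)$-spheres over $M'$. It has dimension $d-1$. By invariance of domain, $y\mapsto(\mu(y),y)$ maps the open subset $\mu^{-1}(M')$ of $\Gamma$ onto an open subset of $\Sigma$. The inverse map $(a,y)\mapsto y$ is $C^2$, and its differential is injective because $\mu$ is Lipschitz. It is therefore a diffeomorphism, and $\mu:\mu^{-1}(M')\to M'$ is a submersion.

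Choose $a_0\in M'$ and $\eta\le1$ with $M\cap B(a_0,4\eta)\subset M'$. Cover the compact set $W_3$ by finitely many bi-Lipschitz charts whose first $k$ coordinates are coordinates of $\mu$. In each chart, the set in (b) lies in a box with $k$ sides of length $C\sqrt t$ and $m-1$ sides of length $C\min(1,\sqrt{t/s})$. In a chart containing a fixed-size neighborhood of $w$, it contains such a box with $c$ in place of $C$. This proves (b).

For (a), let $a(u)$ be a local parametrization of $M'$, and write $\mu(y)=a(u(y))$. Differentiate the equations $\partial_if_y=0$, valid at $u(y)$, in a direction $\dot y\in T_y\Gamma$. This gives
$$\sum_j(\partial_{ij}f_y)\,\dot u_j=2\langle\dot y,\partial_ia\rangle,\qquad i=1,\dots,k .$$
Here $T_y\Gamma=(y-a)^\perp$, and $y-a\notin T_aM'$ by (8). So the right side ranges over all of $\mathbb R^k$. The Hessian of $f_y$ at its minimum is therefore invertible, and hence positive definite.

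Taylor's theorem and compactness now give $f_y(\mu(w))\asymp|\mu(w)-\mu(y)|^2$ on $W_3\times W_3$. By (3),
$$\Delta(y,z(w,s))=(1-s)f_y(\mu(w))+s|y-w|^2.\tag{9}$$
Since $\mu$ is Lipschitz, (a) follows. ∎

### 3.4 Lower Bounds

An admissible ball may protrude from $K$ through a gap in $\mathcal X_1$. We show that, even so, few pairs of shallow observations can share a ball. For small $h$ let
$$T=\{y+\theta\nu(y):y\in W_1,\ 0<\theta<h\},$$
so that $\operatorname{vol}T\asymp h$. We call $y$ the *foot* of $y+\theta\nu(y)$.

**Proposition 2** *Let $h$ be sufficiently small and $n$ sufficiently large. Let $h\le\delta\le1/2$, and suppose that $N_*:=1/\omega(\delta,h)\le nh$. Assume one of the following:*

*(i) $\delta=h$, and $\mathcal B$ is the family of all admissible balls;*

*(ii) $m\ge2$, $n\delta^m=N_*$, and $\mathcal B=\{B(x,r(x)):x\in\mathcal X_0\}$.*

*Let $Q$ count the ordered pairs of distinct points of $\mathcal X_0\cap T$ lying in a common ball of $\mathcal B$. Then there is an event $G$ with $P[G^c]\le C/n$ and $E[Q\,1_G]\le C(nh)^2/N_*$.*

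*Proof:* Put $\ell=n^{-1/(d+1)}$. Let $G$ be the event that every admissible ball $B(z,r)$ meeting $K$ has $r\le\rho(z)+2\ell$. This event depends only on $\mathcal X_1$. A ball violating the condition contains $B(w-\ell\nu(w),\ell)$, where $w\in\Gamma$ is nearest to $z$. It therefore contains a cube, lying in the collar, of a fixed grid of mesh $c\ell$. By (1),
$$P[G^c]\le C\ell^{-d}\exp(-cn\ell^d)\le C/n .$$
We work on $G$ from now on.

*Centers outside $K$.* Such balls join only pairs within distance $4\ell$. The expected number of these pairs in $T$ is at most $C(nh)^2\ell^{d-1}$. This is small enough, since $N_*\le\min(nh,h^{-(d-1)/2})\le\ell^{-(d-1)}$.

*The shape of the other balls.* Consider an admissible ball $B(z,r)$ with $z=z(w,s)\in K$. Put $\lambda=\max(h,r^2-\rho(z)^2)$. On $G$ we have $\lambda\le\max(h,C\ell)$, so all scales below are small enough for Lemma 4. For $y\in\Gamma$ and $|\theta|\le1$,
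$$r^2-|y+\theta\nu(y)-z|^2=r^2-\rho(z)^2-\Delta(y,z)+O(|\theta|).\tag{10}$$
If the ball contains a point of $T$ with foot $y$, then $\Delta(y,z)\le C\lambda$. The continuous function (9) vanishes only when $\mu(w)=\mu(y)$, so compactness forces $w\in W_2$. Lemma 4(a) then gives
$$\sigma_s(w,y)^2\le C_1\lambda.\tag{11}$$
Conversely, suppose $w\in W_2$ and $\lambda>h$. By (10) and Lemma 4, for a small constant $c_1$ the ball contains
$$H(w,s,\lambda)=\{y-\theta\nu(y):\sigma_s(w,y)^2\le c_1\lambda,\ 0<\theta<c_1\lambda\}.\tag{12}$$
This is a subset of the collar with volume at least $c\lambda\,\omega(s,\lambda)$.

*Sorting by type.* If $m=1$, use the single interval $I_0=[0,1]$. If $m\ge2$, use the nonempty intervals $I_i=[2^i\delta,2^{i+1}\delta]\cap[0,1]$ for $i\ge0$, except that $I_0=[0,2h]$ in case (i). A ball has *type* $(i,j)$ if $s\in I_i$ and $t/2<\lambda\le t$, where $t=2^jh$ and $j\ge0$. Writing $I_i=[s_-,s_+]$, we have
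$$\omega(s_-,t)\le C\omega(s_+,t),\qquad b_{ij}:=N_*\,\omega(s_-,t)\le2^{j(d-1)/2-i(m-1)/2}.\tag{13}$$

Fix $x\in T$ with foot $y$. We claim that
$$P[G\text{ holds and an admissible ball of type }(i,j)\text{ contains }x]\le C\exp(-c2^jb_{ij}).\tag{14}$$
For $j=0$ this is trivial, because $b_{i0}\le1$.

For $j\ge1$, choose a maximal subset of $\{w:\sigma_{s_-}(w,y)^2\le C_1t\}$ whose mutual $\sigma_{s_+}$-distances exceed $\sqrt{c_1t}/4$. The $\sigma_{s_+}$-balls of half that radius about its points are disjoint, and they lie in a $\sigma_{s_-}$-ball of radius $C\sqrt t$ about $y$. By Lemma 4(b) and (13), the subset has bounded size.

By (11), (12) and the triangle inequality, any ball as in (14) contains $H(w',s_+,t/16)$ for some $w'$ in this subset. By (1), the probability is at most $C\exp(-cnt\,\omega(s_-,t))$. Since $nt\ge2^jN_*$, this proves (14).

By (11) and Lemma 4(b), the points of $T$ which can share a ball of type $(i,j)$ with $x$ lie in a nonrandom set of volume at most $Ch\,\omega(s_-,t)$. The event in (14) depends only on $\mathcal X_1$. Integrating over both members of a pair, we find that all types together contribute at most
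$$\frac{C(nh)^2}{N_*}\sum_{i,j}b_{ij}\exp(-c2^jb_{ij}).$$
Using $e^{-u}\le Cu^{-d/(d+1)}$ and (13), each summand is at most
$$C\,2^{-jd/(d+1)}\,b_{ij}^{1/(d+1)}\le C\,2^{-j/2}\,2^{-i(m-1)/(2d+2)} .$$
The sum is bounded, since for $m=1$ only $i=0$ occurs.

*Centers close to $M$.* It remains to treat centers with $s<\delta$ in case (ii). Here we use the scarcity of such observations. They have depth at least $r_0/2$, so they do not lie in $T$. Almost surely none has $s=0$.

Condition on one observation being $z(w,s)$, with $w\in W_2$ and $2^{-i-1}\delta<s\le2^{-i}\delta$. Its value of $\lambda$ then depends only on $\mathcal X_1$. For $t\ge h$ we have $\omega(s,t)\ge1/N_*\ge1/(nh)$. Hence (1) and (12) give
$$P[\lambda>t,\ G]\le C\exp(-ct/h).$$
By (11), the ball about this observation meets $T$ in volume at most
$$Ch\,\omega(s,\lambda)\le Ch\,(\lambda/h)^{(d-1)/2}\,2^{i(m-1)/2}/N_* .$$
Its expected contribution to $Q\,1_G$ is therefore at most $C(nh)^22^{i(m-1)}/N_*^2$. By (2), the expected number of observations with $s$ in this range is at most $Cn(2^{-i}\delta)^m=C2^{-im}N_*$. Summing over $i\ge0$ gives $C(nh)^2/N_*$. ∎

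*Proof of the lower bounds in Theorem 2:* Let $Y=|\mathcal X_0\cap T|$. This is binomial with $EY\asymp nh$. Fix $A\ge1$ such that $h\ge A\alpha/n$ implies $EY\ge4\alpha$. Assume $h\ge A\alpha/n$ and the hypotheses of Proposition 2.

Let $g$ be the least number of balls of $\mathcal B$ leaving at most $\alpha$ observations uncovered. By Chebyshev's inequality, $Y\ge EY/2$ except with probability $C/(nh)$. In that case the $g$ balls cover at least $EY/4$ observations in $T$. Assign each of these to one ball containing it. The Cauchy–Schwarz inequality gives
$$(EY/4)^2\le g\,(Y+Q).$$
Since $N_*\le nh$, Proposition 2 gives $E[(Y+Q)1_G]\le C(nh)^2/N_*$. By Markov's inequality,
$$P[g<\varepsilon N_*]\le C\varepsilon+C/N_* .$$
As $g\ge1$, the left side vanishes unless $1/N_*<\varepsilon$. It is therefore always at most $C\varepsilon$.

For (c), apply case (i) with $h=A\max(\alpha/n,h_n^\circ)$. Then $N_*=h^{-k/2}\le nh$, as required.

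For (a), take $h=A\max(\alpha/n,h_n)$; the factor $A$ changes $N(h)$ only by a bounded factor. If $m=1$ or $h\ge n^{-2/(d+m)}$, then $N(h)\le2h^{-k/2}$. Case (i) suffices here, because $\gamma_\alpha\ge\gamma_\alpha^\circ$. Otherwise put
$$\delta=(n^2h^{d-1})^{-1/(m+1)}>h .$$
Then $N_*=n\delta^m$ is the second, and larger, term of $N(h)$. It is at most $nh$ because $h\ge h_n$. In particular $\delta\le h^{1/m}\le1/2$, and case (ii) applies.

Finally, if $n$ is bounded or $h$ is bounded below, the claimed orders are bounded. The lower bounds then follow from $g\ge1$. ∎

## 4. Examples

### 4.1 Example 1: Discs

If $k=0$, then $\mu$ is constant on each component of $\Gamma$. So $K$ is a finite union of balls with disjoint closures. In the plane, Theorem 1 is therefore a dichotomy. The domination number has exact order $n^{1/5}$ for such a union of discs, and $n^{1/3}$ for every other analytic region.

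Consider Example 2 of Priebe et al. (2003), made noise-free by removing the background class from the two discs. Two freely placed balls cover the disc class. Its *cccd* needs on the order of $n^{1/5}$.

Theorem 2 shows how much the outlier parameter helps. For discs,
$$E\gamma_\alpha\asymp\begin{cases}n^{1/5},&0\le\alpha\le n^{1/5},\\[2pt](n/\alpha^2)^{1/3},&n^{1/5}\le\alpha\le n^{1/2},\\[2pt]1,&n^{1/2}\le\alpha<n.\end{cases}$$
For a ball in $\mathbb R^d$, bounded expected complexity requires $\alpha$ to be at least of order $n^{1-1/d}$.

### 4.2 Example 2: Ellipsoids

Let $K$ be the ellipsoid $\sum_ix_i^2/b_i^2<1$, and let $b=\min_ib_i$. For $w\in\Gamma$, define $a_i=(1-b^2/b_i^2)w_i$. Then for $y\in\Gamma$,
$$|y-a|^2-|w-a|^2=\sum_i(1-b^2/b_i^2)(y_i-w_i)^2\ge0 .$$
So the ball about $a$ through $w$ is inscribed. If $w$ has a nonzero coordinate along a shortest axis, reversing that coordinate gives a second contact point, and the ball is maximal. By continuity, $\mu(w)=a$ for all $w$.

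It follows that $m$ is the multiplicity of the shortest semi-axis. Hence all $d$ exponents occur among ellipsoids. In $\mathbb R^3$ the exact orders are as follows.

| Region | $m$ | Centers at observations | Arbitrary centers |
|---|---|---|---|
| Ball | 3 | $n^{2/5}$ | $1$ |
| Prolate spheroid | 2 | $n^{3/7}$ | $n^{1/3}$ |
| Any other ellipsoid | 1 | $n^{1/2}$ | $n^{1/2}$ |

## 5. Discussion

The most useful balls are centered near the medial axis. When the axis is a hypersurface, the sample supplies enough such centers. When it has higher codimension the region is geometrically simpler, but good centers are scarce, and the *cccd* realizes only part of the saving. These are exactly the regions for which optimizing the centers off the sample can reduce the order of the complexity.

In our model, growth is polynomial for every region whenever $\alpha\le n^\theta$ with $\theta<1-1/d$. Logarithmic growth, as reported for the face data, is thus impossible in this range. We make no claim that those data satisfy our assumptions. Our constants also depend on the dimension, so the results do not address small samples in high dimensions.

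Analyticity was used only through (F1)–(F3). The proofs therefore apply equally to semialgebraic or subanalytic regions with $C^3$ boundary. The upper bounds use only inscribed balls, so they hold for every $\beta$ and every non-target sample outside $K$.

Some questions remain. We have not shown that the normalized domination number converges. We have not determined its order when $n_1/(\beta+1)$ is much smaller than $n$. Nor have we removed the additive $\log n$ in Theorem 2(b), which can matter only for unions of balls with $\alpha>n^{1-1/d}/(\log n)^2$.
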